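# Optimal Online Boosting for Every Loss and Every Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Noarov and Roth showed that one online booster can have the guarantees of both gradient boosting and weak-to-strong boosting. We determine which guarantees relative to a weighted vote a booster can have, at what rates, and which can be had together. The answers are given by one quantity, the largest Bayes risk of a *hard-core signal*.

We give a forecaster that makes $O(\log^2T)$ weak-learner calls per round. It is optimal for every bounded proper loss and every margin distribution simultaneously, up to logarithmic factors in the rate and a term independent of the weak class. The matching lower bound holds even for boosters that make exponentially many calls and have an exact optimization oracle. Any single guarantee, including one that assumes a model of label noise, is attained at its optimal rate with one weak learner.

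Adapting to all noise models has a polynomial price. Guarantees that are separately attainable at rate $T^{-1/2}$ are jointly attainable at rate $\widetilde\Theta(T^{-2/5})$, and the same forecaster achieves this rate.

## 1 Introduction

A forecaster sees a context $x_t$, announces a probability $p_t$ that a binary outcome $Y_t$ equals one, and then sees the outcome. Its tool is a *weak-class oracle*: a no-regret learner, under linear losses, for a class $\mathcal H$ of $[-1,1]$-valued rules. We write the oracle's regret as roughly $\sqrt{DT}$. For a finite class, $D=O(\log|\mathcal H|)$.

A boosting theorem says that the forecasts are good whenever some vote $f\in\operatorname{conv}(\mathcal H)$ is suitably related to the outcomes. Gradient boosting asks that a multiple of $f$ have small squared error (Beygelzimer, Hazan, Kale and Luo, 2015). Weak-to-strong boosting asks that $f$ have an edge under every smooth reweighting (Chen, Lin and Lu, 2012). Noise-tolerant learning asks that the outcomes be noisy copies of the sign of $f$.

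Noarov and Roth (2026) proved that the first two guarantees are incomparable, and that their Defensive Booster obtains both from one oracle. This leaves open whether those two guarantees are special, and whether more could be extracted from the same oracle.

*Which guarantees can be obtained from a weak-class oracle, at what rates, and can one forecaster have them all?*

### 1.1 Our results

We answer these questions for guarantees that involve a bounded loss and one vote $f$. The *margin distribution* of $f$ is the empirical law $\nu_f$ of the pairs $(f(x_t),Y_t)$.

Draw $(Z,Y)$ from such a law $\nu$, and let $S$ be a random summary of the pair. The *leak* of $S$ is the variance of $Z$ that $Y$ explains once $S$ is known. For a loss $\ell$, let $V_\ell(\nu,s)$ be the largest Bayes risk of predicting $Y$ from a summary with leak at most $s$. Let $B_T$ denote the forecaster's average Brier score.

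**Informal Theorem** (Optimality for every margin distribution; Theorems 4.1 and 6.2). *With high probability, the Dyadic Booster (Algorithm 1) satisfies, for all bounded proper losses $\ell$ and all $f\in\operatorname{conv}(\mathcal H)$,*

$$\frac1T\sum_t\ell(p_t,Y_t)\le V_\ell\big(\nu_f,\widetilde O(D/T)\big)+\widetilde O\big(\sqrt{B_T/T}+1/T\big).$$

*Conversely, fix any $\ell$ and $\nu$. Every booster making at most $e^{cD}$ calls has worst-case expected loss at least $V_\ell(\nu,cD/T)-e^{-\Omega(D)}$ on streams whose margins are drawn from $\nu$.*

Both guarantees of Noarov and Roth follow, up to logarithmic factors. Under their $(\rho,\gamma)$-smooth weak-learning condition, the limiting error bound for the thresholded forecast improves from $2\rho$ to $\rho/2$.

A noise model constrains the conditional probability $q_t$ of $Y_t=1$. We express it by a benchmark $\Phi(f(x_t),q_t)$ that the loss should not exceed on average.

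**Informal Theorem** (One guarantee needs one learner; Theorem 5.1 and Corollary 6.3). *For every loss and benchmark, the minimax average regret is $\sup_\nu\{V_\ell(\nu,\Theta(D/T))-\mathbb E_\nu\Phi\}$. It is attained by one copy of the oracle and two fixed lookup tables.*

For example, under Massart noise of rate $\eta$ and margin $\gamma$, reaching error $\eta+\varepsilon$ takes $\Theta(D(\eta+\varepsilon)/(\gamma^2\varepsilon^2))$ rounds.

The span, Massart and single-index benchmarks are all *regular* (Definition 2.3). Each regular benchmark has a dedicated booster with regret $O(\sqrt{D/T})$. No booster has this rate for all of them.

**Informal Theorem** (The price of an unknown noise model; Theorems 4.4 and 6.4). *The Dyadic Booster has regret $\widetilde O((D/T)^{2/5})$ against every regular benchmark. No booster making polynomially many calls has a better exponent, even for the Brier score alone.*

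We also exhibit two regular benchmarks that cannot both be met with one call per round (Proposition 6.5). Our algorithm pays for its generality in other ways too: it randomizes, and it stores up to $O(T)$ oracle copies. We do not know whether one call per round could suffice for the first theorem.

### 1.2 Technique: from hard-core weights to hard-core signals

**Why a signal obstructs boosting.** Suppose $S$ has small leak. An oracle can then report $\mathbb E[Z\mid S]$ in place of $Z$ and keep its regret bound, because feedback computed from the labels cannot tell the two apart. The booster learns only $S$. Minimax duality shows that this is the only obstruction.

**Why one forecaster suffices.** The dual of each guarantee is a test of the form $(Y-p)(\alpha(p)f(x)+\beta(p))$. Passing all such tests amounts to multicalibration, which costs $T^{-1/3}$. The tests that arise as duals have more structure.

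For margin distributions, $\alpha$ has controlled variation on each dyadic range of $p$ and of $1-p$. It therefore suffices to be multiaccurate on every *interval* of forecast values. For noise models, $\alpha$ can oscillate. An interpolation argument reduces it to $n$ monotone pieces at cost $n^{-2}$. Auditing the pieces costs $\sqrt{nD/T}$, and balancing these terms gives the exponent $2/5$.

**Organization.** Section 2 gives the definitions and Section 3 the algorithm. Section 4 proves its guarantees, Section 5 treats a single guarantee, and Section 6 proves the lower bounds. Section 7 discusses related work. Three short proofs are in Appendix A.

## 2 Setting and algorithmic ingredients

The horizon $T\ge2$ is known and the environment is adaptive. Given the past and $x_t$, the outcome $Y_t$ has mean $q_t$ and is independent of the forecaster's current random draw. We write $r_t=Y_t-p_t$ and $B_T=T^{-1}\sum_tr_t^2$. The class $\mathcal H\subseteq[-1,1]^{\mathcal X}$ is closed under negation. We use the oracle of Noarov and Roth.

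**Definition 2.1** (Weak-class oracle). Given a context $x_i$, the oracle predicts $\widehat h_i\in[-1,1]$ and then receives a coefficient $c_i\in[-2,2]$. This exchange is one *call*. On every sequence of calls,

$$\sup_{h\in\mathcal H}\sum_ic_i\big(h(x_i)-\widehat h_i\big)\le a_{\mathcal H}\Big(\sum_ic_i^2\Big)^{1/2}+b_{\mathcal H}.$$

The oracle has *cost $D$* if $a_{\mathcal H}^2+2b_{\mathcal H}\le D$. A *booster* may run any number of copies of the oracle and has no other access to $\mathcal H$.

A loss is a map $\ell:[0,1]\times\{0,1\}\to[0,1]$, extended affinely in its second argument. We assume it is proper: $\ell(p,q)\ge L(q):=\ell(q,q)$. A bounded decision loss becomes proper when the decision is a best response to $p$. In particular, the $0/1$ loss of thresholding at $1/2$ is proper.

Properness implies that $L$ is concave and $1$-Lipschitz, and that

$$\ell(p,q)=L(p)+(q-p)d(p),\tag{1}$$

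where $d(p)=\ell(p,1)-\ell(p,0)\in[-1,1]$ is nonincreasing. Let $\mathcal A$ be the closed convex hull of the affine functions $\ell(p,\cdot)$. This set is compact, its members have slopes in $[-1,1]$, and $\min_{A\in\mathcal A}A(q)=L(q)$.

**Definition 2.2** (Hard-core value). A *profile* $\nu$ is a finitely supported law of a pair $(Z,Q)\in[-1,1]\times[0,1]$. A *signal* is a finitely valued random variable $S$ coupled with $(Z,Q)$. Given $(Z,Q,S)$, draw $Y\sim\operatorname{Ber}(Q)$. Put $p_S=\mathbb E[Y\mid S]$ and

$$\operatorname{risk}(S)=\mathbb E\,L(p_S),\qquad \operatorname{leak}(S)=\mathbb E\big(\mathbb E[Z\mid S,Y]-\mathbb E[Z\mid S]\big)^2,$$

$$V_\ell(\nu,s)=\sup\{\operatorname{risk}(S):\operatorname{leak}(S)\le s\}.$$

A margin distribution is a profile with $Q=Y\in\{0,1\}$. With $\Delta_S=\mathbb E[Z\mid S,Y=1]-\mathbb E[Z\mid S,Y=0]$, we have

$$\operatorname{leak}(S)=\mathbb E\big[p_S(1-p_S)\Delta_S^2\big]=\mathbb E\,\frac{\operatorname{Cov}(Z,Q\mid S)^2}{p_S(1-p_S)},\tag{2}$$

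where terms with $p_S\in\{0,1\}$ are zero. The function $V_\ell$ is nondecreasing in $s$. It is jointly concave in $(\nu,s)$, because mixing two signals and announcing which was used averages both risk and leak.

**Definition 2.3** (Benchmarks). A *benchmark* is a Borel function $\Phi:[-1,1]\times[0,1]\to[0,\infty]$ that is finite somewhere. For $f\in\operatorname{conv}(\mathcal H)$ fixed in advance, define

$$\operatorname{Reg}=\frac1T\,\mathbb E\sum_t\big[\ell(p_t,Y_t)-\Phi(f(x_t),q_t)\big],\qquad \mathcal R(s)=\sup_\nu\big\{V_\ell(\nu,s)-\mathbb E_\nu\Phi\big\}.$$

For $\Lambda>0$, the benchmark is *$\Lambda$-regular* for $\ell$ if every profile satisfies

$$L(\mathbb EQ)\le\mathbb E\,\Phi(Z,Q)+\Lambda|\operatorname{Cov}(Z,Q)|.\tag{3}$$

The function $\mathcal R$ is finite, concave and nondecreasing. Applying (3) conditionally on $S$ shows that a regular benchmark has $\mathcal R(s)\le\Lambda\sqrt s/2$. Infinite values of $\Phi$ encode assumptions, as in the last two examples below.

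- **Span.** For the Brier score, $\Phi=q(1-q)+(q-\frac{1+\Lambda z}2)^2$ is $\Lambda$-regular.
- **Single-index model.** For the Brier score, let $\Phi=q(1-q)$ on the graph of a monotone $\Lambda$-Lipschitz link, and $\infty$ elsewhere. This is $\Lambda$-regular.
- **Massart noise.** For $0/1$ loss, let $\Phi=\eta$ on $\{z\ge\gamma,\,q\ge1-\eta\}\cup\{z\le-\gamma,\,q\le\eta\}$, and $\infty$ elsewhere. This is $(1/\gamma)$-regular.

We use the Kneser–Fan minimax theorem (Fan, 1953): if a real payoff is convex and continuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_y=\sup_y\min_x$.

## 3 The Dyadic Booster

Let $k=\lceil\log_2T\rceil$ and $m=2^k$. Forecasts lie in the grid $\mathcal G=\{(i+\frac12)/m:0\le i<m\}$. The *dyadic intervals* are the $2m-1$ nodes of the complete binary tree with leaves $\mathcal G$.

**Algorithm 1** (Dyadic Booster). Each dyadic interval $I$ has its own oracle copy. It also has a weight $\omega_{I,j,\eta}$, initially $1$, for each $j\in\{0,+,-\}$ and $\eta\in\{2^{-1},\dots,2^{-k}\}$. On round $t$:

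1. Let $g_{I,\pm}=\pm1$. Let $g_{I,0}$ be the prediction of copy $I$ at $x_t$, requested only if needed. Define
$$F(p)=\sum_{I\ni p}\sum_{j,\eta}\omega_{I,j,\eta}\,\eta\,g_{I,j}.$$
2. If $F(\min\mathcal G)\le0$, forecast $\min\mathcal G$. Otherwise, if $F(\max\mathcal G)>0$, forecast $\max\mathcal G$.
3. In the remaining case, find adjacent grid points $p<p'$ with $F(p)>0\ge F(p')$ by binary search. Draw $p_t\in\{p,p'\}$ so that $\mathbb EF(p_t)=0$.
4. Observe $Y_t$. For each $I\ni p_t$, multiply $\omega_{I,j,\eta}$ by $1+\eta g_{I,j}r_t$. Send each queried copy $I$ the coefficient $r_t\mathbf 1\{p_t\in I\}$.

A round evaluates $F$ at most $k+2$ times, so it makes $O(\log^2T)$ calls. For $I\subseteq\mathcal G$, let $\mathcal E_I=\sum_{t:p_t\in I}r_t^2$. For $\delta\in(0,1)$, put

$$G=\ln(10mk/\delta),\qquad K_0=36kG,\qquad K=4kD+K_0.$$

**Theorem 3.1** (Multiaccuracy on every interval of forecasts). *With probability at least $1-\delta$, every interval $I\subseteq\mathcal G$ and every $f\in\operatorname{conv}(\mathcal H)$ satisfy*

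$$\Big|\sum_{t:p_t\in I}f(x_t)r_t\Big|\le\sqrt{K\mathcal E_I}+K,\qquad\Big|\sum_{t:p_t\in I}r_t\Big|\le\sqrt{K_0\mathcal E_I}+K_0.$$

*Proof.* Let $\Omega$ be the total weight at the start of a round. Then $|F|\le\Omega/2$, and the round increases $\Omega$ by $F(p_t)r_t$.

In Step 2 this increase is at most $|F(p_t)|/(2m)$. In Step 3 its expectation, for either outcome, is $-\mathbb E[F(p_t)(p_t-p)]\le\Omega/(2m)$. The expected final weight is therefore at most $6mk\,e^{1/2}<10mk$. By Markov's inequality, with probability $1-\delta$ every final weight is at most $e^G$.

On this event, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\sum_{t:p_t\in I}g_{I,j}\,r_t\le G/\eta+\eta\,\mathcal E_I$$

for every dyadic $I$ and all $j,\eta$. Choose the largest available $\eta\le\sqrt{G/\mathcal E_I}$, which exists because $\mathcal E_I\le m$. The right side is then at most $3\sqrt{G\mathcal E_I}+2G$.

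Taking $j=\pm$ bounds $|\sum r_t|$ on $I$. Taking $j=0$, adding the regret of copy $I$ and using symmetry bounds $|\sum f(x_t)r_t|$ by $(a_{\mathcal H}+3\sqrt G)\sqrt{\mathcal E_I}+b_{\mathcal H}+2G$. Every interval is a disjoint union of at most $2k$ dyadic ones, and Cauchy–Schwarz finishes the proof. ∎

For a function $g$ on an interval $J\subseteq\mathcal G$, let $\|g\|_J$ be its maximum absolute value plus its total variation. On the event of Theorem 3.1, summation by parts gives

$$\Big|\sum_{t:p_t\in J}g(p_t)f(x_t)r_t\Big|\le\|g\|_J\big(\sqrt{K\mathcal E_J}+K\big).\tag{4}$$

The same holds with $f\equiv1$ and $K_0$ in place of $K$.

## 4 Main guarantees

### 4.1 Every loss and every margin distribution

**Theorem 4.1.** *Let $s=576kK/T$ and $\Xi=6\sqrt{K_0B_T/T}+6K_0/T$. On the event of Theorem 3.1, every proper loss $\ell$ and every $f\in\operatorname{conv}(\mathcal H)$ satisfy*

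$$\frac1T\sum_t\ell(p_t,Y_t)\le V_\ell(\nu_f,s)+\Xi.$$

The coefficient $K_0$ in $\Xi$ does not depend on the weak class. Some such term is necessary. For $f\equiv0$, the value $V_\ell$ is the loss of the best constant forecast in hindsight, and on fair coin flips the $0/1$ regret to that forecast is of order $T^{-1/2}$.

*Proof.* Suppose first that only one label $y$ occurs. Then $V_\ell=L(y)$ and $\ell(p_t,y)\le L(y)+2|r_t|$. All residuals have the same sign, so Theorem 3.1 with $I=\mathcal G$ suffices. From now on both labels occur.

*Step 1: duality.* Restrict $V_\ell$ to profiles on the support of $\nu_f$. The point $(\nu_f,s)$ is in the relative interior of the domain, so $V_\ell$ has a supergradient there. This gives a real function $\phi$ on the support and a number $\lambda\ge0$ such that

$$V_\ell(\nu,s')\le\mathbb E_\nu\phi+\lambda s'\quad\text{for all }\nu,s',\tag{5}$$

with equality at $(\nu_f,s)$. We show that (5) bounds the average loss by $\mathbb E_{\nu_f}\phi+\lambda s+\Xi$. Increasing $\lambda$ preserves (5), so by taking a limit we may assume $\lambda>0$.

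Let $\phi_y$ be the lower convex envelope of $\phi(\cdot,y)$, set to $\infty$ outside the convex hull of its domain. Apply (5) to the constant signal, with conditional laws of $Z$ that attain the envelopes at $z_0$ and $z_1$. By (2), for all $p\in[0,1]$,

$$L(p)\le(1-p)\phi_0(z_0)+p\,\phi_1(z_1)+\lambda p(1-p)(z_1-z_0)^2.$$

Define the Moreau envelopes $M_y(w)=\min_z\{\phi_y(z)+\lambda(z-w)^2\}$. Since $(1-p)(z_0-w)^2+p(z_1-w)^2\ge p(1-p)(z_1-z_0)^2$, we obtain

$$L(p)\le(1-p)M_0(w)+pM_1(w)\quad\text{for all }p,w.\tag{6}$$

Each $M_y$ is convex and differentiable. If $z_y\in[-1,1]$ is the minimizer at $w$, then $M_y'(w)=2\lambda(w-z_y)$ is a subgradient of $\phi_y$ at $z_y$. The subgradient inequality rearranges to

$$\phi_y(z)\ge M_y(w)+M_y'(w)(z-w)+\frac{M_y'(w)^2}{4\lambda}.\tag{7}$$

*Step 2: the structure of the test.* For $p\in\mathcal G$, let $w(p)$ minimize the right side of (6). Stationarity gives $w(p)=(1-p)z_0+pz_1\in[-1,1]$ and

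$$M_y'(w(p))=-\alpha(p)(y-p),\qquad\text{where }\alpha(p)=2\lambda(z_1-z_0)\in[-4\lambda,4\lambda].$$

Both derivatives are nondecreasing. Hence $w(p)\le w(p')$ implies

$$p\,\alpha(p)\le p'\alpha(p')\quad\text{and}\quad(1-p)\alpha(p)\ge(1-p')\alpha(p').$$

These inequalities force $\alpha$ to be everywhere positive, everywhere negative, or identically zero. In the last case all terms involving $\alpha$ below vanish.

In the other cases, dividing one inequality by the other shows that $w$ is strictly monotone, in the direction given by the sign of $\alpha$. It follows that

$$p|\alpha(p)|\text{ is nondecreasing},\qquad(1-p)|\alpha(p)|\text{ is nonincreasing}.\tag{8}$$

Partition $\mathcal G$ into the sets $\mathcal G\cap[2^{-j-1},2^{-j})$ for $1\le j\le k$, together with their reflections about $1/2$. On a nonempty block $J$, put $\alpha_J=\max_J|\alpha|$. By (8), $|\alpha|\ge\alpha_J/2$ on $J$. Moreover, $|\alpha|$ is the sum of the two monotone functions in (8). Therefore $\|\alpha\|_J\le3\alpha_J$ and $\|\alpha w\|_J\le5\alpha_J$.

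*Step 3: a one-round inequality.* The difference $M_1(w(p))-M_0(w(p))$ is a supergradient of the concave function $p\mapsto\min_w\{(1-p)M_0(w)+pM_1(w)\}$, so it is nonincreasing. Let $e(p)$ be this difference clipped to $[-1,1]$. We claim that

$$L(p)+(y-p)e(p)\le M_y(w(p))\quad\text{for }y\in\{0,1\}.$$

Without clipping, this is (6). If the difference exceeds $1$, the case $y=1$ still follows from (6). The case $y=0$ then reads $L(p)-p\le M_0(w(p))$, which holds because $L(p)-p\le L(0)\le M_0(w(p))$. A difference below $-1$ is symmetric.

Combine the claim with (1) and (7), and write $r=y-p$. On the support of $\nu_f$,

$$\ell(p,y)\le\phi(z,y)+\Big[\alpha(p)(z-w(p))r-\frac{\alpha(p)^2r^2}{4\lambda}\Big]+(d(p)-e(p))r.$$

*Step 4: summation.* Put $(p,z,y)=(p_t,f(x_t),Y_t)$. By (4), the bracketed terms with $p_t\in J$ sum to at most

$$8\alpha_J\big(\sqrt{K\mathcal E_J}+K\big)-\frac{\alpha_J^2\mathcal E_J}{16\lambda}\le256\lambda K+32\lambda K.$$

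There are at most $2k$ blocks, so the total is at most $576k\lambda K=\lambda sT$. Finally, $\|d-e\|_{\mathcal G}\le6$, so the last terms sum to at most $T\Xi$. ∎

### 4.2 The span and weak-to-strong guarantees

Recall that a transcript satisfies the *$(\rho,\gamma)$-smooth weak-learning condition* if every weighting $u\in[0,1]^T$ with $\sum_tu_t\ge\rho T$ has $\sup_h\sum_tu_t(2Y_t-1)h(x_t)\ge\gamma\sum_tu_t$.

**Corollary 4.2.** *On the event of Theorem 3.1:*

1. *If $f\in\operatorname{conv}(\mathcal H)$, $\Lambda\ge0$, and $(1+\Lambda f)/2$ has average squared error $B$, then $B_T\le B+\Lambda\sqrt{sB}+\Lambda^2s+\Xi$.*
2. *Under the $(\rho,\gamma)$-smooth weak-learning condition, both $B_T$ and the error of the thresholded forecast are at most $\max\{\rho/2,\ s/(2\gamma^2)\}+\Xi$.*

Each part is one application of Cauchy–Schwarz to (2). The proof is in Appendix A.

### 4.3 Every noise model

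For a general regular benchmark we have no analogue of (8). The center $w$ can still be chosen monotone.

**Lemma 4.3** (Monotone certificate). *Let $\Phi$ be $\Lambda$-regular for $\ell$. After possibly replacing $z$ by $-z$, there is a nondecreasing $w:[0,1]\to[-1,1]$ with the following property. For every $p$ there are $A_p\in\mathcal A$ and $\alpha_p\in[0,\Lambda]$ such that*

$$A_p(q)\le\Phi(z,q)+\alpha_p(q-p)(z-w(p))\quad\text{for all }z,q.\tag{9}$$

*Proof.* The function $\Gamma(\nu)=L(\mathbb E_\nu Q)-\mathbb E_\nu\Phi$ is concave, so the set $\mathcal B=\{\nu:\Gamma(\nu)>0\}$ is convex. By (3), the covariance never vanishes on $\mathcal B$. It is continuous along segments, so it has constant sign. Reflect $z$ if necessary to make it positive.

For $\nu\in\mathcal B$, let $w_\nu$ and $p_\nu$ be the means of $Z$ and $Q$, and put $c_\nu=\operatorname{Cov}_\nu(Z,Q)-\Gamma(\nu)/\Lambda\ge0$. Define

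$$\psi_\nu(p,w)=\mathbb E_\nu[(Q-p)(Z-w)]-\Gamma(\nu)/\Lambda=c_\nu+(p_\nu-p)(w_\nu-w).$$

This is convex in $\nu$. Set

$$w(p)=\sup\Big(\{-1\}\cup\Big\{w_\nu-\frac{c_\nu}{p-p_\nu}:\nu\in\mathcal B,\ p_\nu<p\Big\}\Big).$$

This function is nondecreasing and takes values in $[-1,1]$.

We claim that $\psi_\nu(p,w(p))\ge0$ for every $\nu\in\mathcal B$. This is immediate if $p_\nu\le p$. If $p_\nu>p$, it suffices by continuity to check each element $w$ of the set in the supremum. The element $-1$ is immediate.

Any other element satisfies $\psi_{\nu'}(p,w)=0$ for some $\nu'\in\mathcal B$ with $p_{\nu'}<p$. Choose $\theta\in(0,1)$ so that $\bar\nu=\theta\nu+(1-\theta)\nu'$ has $p_{\bar\nu}=p$. Then

$$0\le c_{\bar\nu}=\psi_{\bar\nu}(p,w)\le\theta\,\psi_\nu(p,w),$$

which proves the claim.

Consequently, every profile with $\mathbb E_\nu\Phi<\infty$ satisfies

$$\min_{A\in\mathcal A,\ \alpha\in[0,\Lambda]}\mathbb E_\nu\big[A(Q)-\Phi(Z,Q)-\alpha(Q-p)(Z-w(p))\big]\le0.$$

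Indeed, take $\alpha=\Lambda$ if $\nu\in\mathcal B$, and $\alpha=0$ otherwise. The minimax theorem gives one pair $(A_p,\alpha_p)$ that works for all $\nu$, including point masses. ∎

**Theorem 4.4.** *Define $K$ with $\delta=1/T$. For every proper loss, every $\Lambda$-regular benchmark and every $f\in\operatorname{conv}(\mathcal H)$, the Dyadic Booster has*

$$\operatorname{Reg}=O\big((1+\Lambda)(K/T)^{2/5}\big).$$

*Proof.* We may assume $K\le T$. Apply Lemma 4.3, replacing $f$ by $-f$ if it reflects $z$. Let $n=\lceil(T/K)^{1/5}\rceil$, and group the grid points by the pair $(\lfloor np\rfloor,\lfloor nw(p)\rfloor)$. Since $w$ is monotone, this partitions $\mathcal G$ into at most $3n$ intervals.

Fix one interval $J$ with endpoints $p^0\le p^1$. Let $(A_i,\alpha_i,w_i)$ be the certificate at $p^i$. For $p\in J$, choose $\tau=\tau(p)\in[0,1]$ such that

$$(1-\tau)\alpha_0(p-p^0)=\tau\alpha_1(p^1-p).\tag{10}$$

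If $\alpha_0=0$ or $p^0=p^1$, take $\tau\equiv0$. Otherwise, if $\alpha_1=0$, take $\tau\equiv1$. In the remaining case the solution is unique and increasing in $p$.

Average the two instances of (9) with weights $1-\tau$ and $\tau$. Write $q-p^i=(q-p)+(p-p^i)$. By (10), the terms in $z$ that are not multiplied by $q-p$ cancel. What remains of them is the common value in (10) times $w_1-w_0$, which is at most $\Lambda/n^2$.

The average $\bar A=(1-\tau)A_0+\tau A_1$ satisfies $\bar A(q)\ge L(p)+(q-p)\bar A'$, where $\bar A'$ is its slope. Together with (1), this yields

$$\ell(p,q)\le\Phi(z,q)+(q-p)\big(\bar\alpha(p)z+\beta(p)\big)+\Lambda/n^2,$$

where

$$\bar\alpha=(1-\tau)\alpha_0+\tau\alpha_1,\qquad\beta=d-\bar A'-(1-\tau)\alpha_0w_0-\tau\alpha_1w_1.$$

Since $\tau$ and $d$ are monotone, $\|\bar\alpha\|_J\le2\Lambda$ and $\|\beta\|_J\le3\Lambda+6$.

The functions $\bar\alpha$ and $\beta$ do not depend on the data, so we may replace $q_t$ by $Y_t$ under the expectation:

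$$\operatorname{Reg}\le\frac1T\,\mathbb E\sum_t r_t\big(\bar\alpha(p_t)f(x_t)+\beta(p_t)\big)+\frac\Lambda{n^2}.$$

On the event of Theorem 3.1, inequality (4) and Cauchy–Schwarz bound the sum by $(5\Lambda+6)(\sqrt{3nKT}+3nK)$. The complementary event adds $O((1+\Lambda)/T)$ to the regret. Substituting the value of $n$ proves the theorem. ∎

## 5 One guarantee from one learner

**Theorem 5.1.** *For every proper loss and every benchmark, some booster with one oracle copy and one call per round has*

$$\operatorname{Reg}\le\mathcal R\big((D+1)/T\big)+1/T$$

*for every weak class, oracle of cost $D$, environment and $f\in\operatorname{conv}(\mathcal H)$. The booster keeps no state outside the oracle.*

*Proof.* Put $s=(D+1)/T$, and let $\lambda\ge0$ be a supergradient of $\mathcal R$ at $s$. Let $\mathcal W\subset[-1,1]$ be a finite $1/(4T)$-net.

Consider the following game. The minimizer chooses tables $A_w\in\mathcal A$ and $c_{w,y}\in[-2,2]$, indexed by $w\in\mathcal W$ and $y\in\{0,1\}$. The maximizer chooses a finitely supported law of $(Z,Q,W)$ with $W\in\mathcal W$ and $\mathbb E\Phi<\infty$. With $Y\sim\operatorname{Ber}(Q)$, the payoff is

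$$\mathbb E\Big[A_W(Q)-\Phi(Z,Q)-\lambda\big(2c_{W,Y}(Z-W)-c_{W,Y}^2\big)\Big].$$

Against a fixed law, the minimum payoff is

$$\operatorname{risk}(W)-\mathbb E\Phi-\lambda\,\mathbb E\big(\mathbb E[Z\mid W,Y]-W\big)^2.$$

The last expectation is at least $\operatorname{leak}(W)$. The minimum is therefore at most $\mathcal R(\operatorname{leak}(W))-\lambda\operatorname{leak}(W)\le\mathcal R(s)-\lambda s$. By the minimax theorem, one pair of tables achieves this bound against every point mass.

The booster rounds the oracle's prediction to $W_t\in\mathcal W$. It draws $p_t$ from a distribution whose expected loss function is within $1/T$ of $A_{W_t}$, and returns the coefficient $c_t=c_{W_t,Y_t}$. Definition 2.1 and the inequality $2a_{\mathcal H}\sqrt x\le a_{\mathcal H}^2+x$ give

$$\sum_t\big[2c_t(f(x_t)-W_t)-c_t^2\big]\le D+1=sT.$$

Sum the payoff bound over the point masses $(f(x_t),q_t,W_t)$ and take expectations. ∎

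## 6 Lower bounds

In Sections 6.1 and 6.2 the booster is given extra power. It may call any copy on any context, clone copies, and read a copy's entire current hypothesis. It may also request an exact maximizer over $\mathcal H$ of any linear objective. It makes at most $N\ge1$ calls and requests in total. The contexts are $x_t=t$, so hypotheses are vectors in $[-1,1]^T$.

### 6.1 No booster beats a hard-core signal

**Lemma 6.1** (Hiding a vote). *Let $D\ge500$ and $R=\sqrt D/10$. Let $Z,W\in[-1,1]^T$ and $Y\in\{0,1\}^T$ be random, with the pairs $(W_t,Y_t)$ independent across rounds. Put*

$$\beta=\sup_{c\in\mathbb R^T}\Pr\big(\langle c,Z-W\rangle>R\|c\|_2\ \big|\ W,Y\big).$$

*There are a class $\mathcal H\ni Z$ and an oracle of cost $D$, both determined by $(Z,W)$, against which every booster has expected average loss at least*

$$\frac1T\sum_t\mathbb E\,L\big(\mathbb E[Y_t\mid W_t]\big)-\mathbb E\min\{1,2N\beta\}.$$

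*Proof.* Define

$$\mathcal P=\{\theta W+u:|\theta|\le1,\ \|u\|_2\le R\}\cap[-1,1]^T,\qquad\mathcal H=\operatorname{conv}(\mathcal P\cup\{\pm Z\}).$$

Call a vector $c$ *exposing* if $|\langle c,Z\rangle|>\max_{h\in\mathcal P}\langle c,h\rangle$.

*The oracle.* On a closed convex set of diameter $\Delta$, adaptive projected gradient ascent has regret at most $\Delta(2\sum_i\|g_i\|_2^2)^{1/2}$ for gradients $g_i$ (Orabona, 2019, Section 4.2). In the parameters $(\theta,u)$, this gives a learner for $\mathcal P$ with $a_{\mathcal P}=4\sqrt{1+R^2}$. With one more coordinate for $Z$, it gives a learner for $\mathcal H$ with coefficient $5\sqrt{1+R^2}$.

Each copy records the vector of total coefficients it has received at each context. It runs the learner for $\mathcal P$ until that vector first becomes exposing, and then starts a fresh learner for $\mathcal H$. Before the exposing call, some best hypothesis in $\mathcal H$ lies in $\mathcal P$. The exposing call adds at most $4$ to the regret. The cost is thus at most $81(1+R^2)+8\le D$. Non-exposing optimization requests are answered by a fixed choice of maximizer in $\mathcal P$.

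*Exposure is unlikely.* Fix $c$. The cube and the ball of radius $R$ about $W$ have intersecting interiors. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained. Hence there is a decomposition $c=c'+c''$, determined by $(c,W)$, with

$$\max_{h\in\mathcal P}\langle c,h\rangle\ge\|c'\|_1+\langle c'',W\rangle+R\|c''\|_2.$$

Since $\langle c',Z\rangle\le\|c'\|_1$, the value $\langle c,Z\rangle$ exceeds this maximum only if $\langle c'',Z-W\rangle>R\|c''\|_2$. The same applies to $-c$. So, given $(W,Y)$, the vector $c$ is exposing with probability at most $2\beta$.

*Coupling.* Run the booster with oracles that always use $\mathcal P$. This run generates at most $N$ vectors, all determined by $W$, $Y$ and the booster's coins. It agrees with the true run unless one of them is exposing, which has probability at most $\mathbb E\min\{1,2N\beta\}$.

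In this run, $p_t$ depends only on $W$, the earlier outcomes and the coins. By properness, its expected loss is at least $\mathbb E\,L(\mathbb E[Y_t\mid W_t])$. ∎

**Theorem 6.2.** *Let $D\ge500$, and let $\nu$ be a profile with $|Z|\le\zeta$. Consider random instances with an oracle of cost $D$ and a hypothesis $f\in\mathcal H$ for which the pairs $(f(x_t),q_t)$ are i.i.d. from $\nu$. Over these instances, every booster has worst-case expected average loss at least*

$$V_\ell\Big(\nu,\frac D{800T}\Big)-(2N+1)\exp\Big(-\frac D{10^4\zeta^2}\Big).$$

*Proof.* Take any signal with $\operatorname{leak}(S)\le D/(800T)$, and put $W=\mathbb E[Z\mid S]$. Draw $T$ independent copies of $(Z,Q,W,Y)$. Let $\mu_t=\mathbb E[Z_t-W_t\mid W_t,Y_t]$.

Jensen's inequality gives $\mathbb E\mu_t^2\le\operatorname{leak}(S)$, and $\mu_t^2\le4\zeta^2$ always. By the multiplicative Chernoff bound, $\|\mu\|_2^2\le D/400=R^2/4$ except with probability $\exp(-D/(9600\zeta^2))$.

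Given $(W,Y)$, the variables $Z_t-W_t-\mu_t$ are independent and centered, with ranges of length at most $2\zeta$. When $\|\mu\|_2\le R/2$, Hoeffding's inequality therefore gives $\beta\le\exp(-D/(800\zeta^2))$.

Since $W$ is a function of $S$, we have $\mathbb E\,L(\mathbb E[Y\mid W])\ge\operatorname{risk}(S)$. Apply Lemma 6.1 and take the supremum over $S$. ∎

To compare this with Theorem 4.1, let $\nu$ be a margin distribution. Concavity gives $\mathbb EV_\ell(\nu_f,s)\le V_\ell(\nu,s)$ on these instances. It also gives, for $C\ge1$,

$$V_\ell(\nu,Cs)-V_\ell(\nu,0)\le C\big(V_\ell(\nu,s)-V_\ell(\nu,0)\big).$$

So the two bounds have the same limit. Apart from the displayed additive terms, their excesses over that limit differ by a polylogarithmic factor. Theorems 5.1 and 6.2 also give the following.

**Corollary 6.3** (The value of boosting). *Let $D\ge C\ln(NT)$ for a large absolute constant $C$, and let $N\ge T$. For every loss and benchmark, the minimax regret lies between*

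$$\mathcal R\Big(\frac D{800T}\Big)-\frac1T\qquad\text{and}\qquad\mathcal R\Big(\frac{D+1}T\Big)+\frac1T.$$

*For the Massart benchmark with $\eta<1/2$,*

$$\mathcal R(s)=\Theta\big(\min\{\tfrac12-\eta,\ \sqrt{\eta s}/\gamma+s/\gamma^2\}\big).$$

The Massart calculation is in Appendix A.

### 6.2 The exponent 2/5 is optimal

**Theorem 6.4.** *Let $500\le D\le T$ and $\ln(NT)\le T^{2/3}$. For every booster there are a $4$-regular benchmark for the Brier score, and an instance with an oracle of cost $D$, on which*

$$\operatorname{Reg}=\Omega\Big(\big(D/(T\ln(NT))\big)^{2/5}\Big).$$

*Proof.* Put $\mathcal L=\ln(NT)$, $n=\lceil(T\mathcal L/D)^{1/5}\rceil$ and $\kappa=1/(8n)$. For $1\le v\le n$, let $b_v=\frac14+4\kappa v$.

*The benchmarks.* Given $\varepsilon\in\{\pm1\}^n$, cluster $v$ consists of the two points

$$(z,q)=\big(b_v+\varepsilon_v\xi\kappa/4,\ b_v+\xi\kappa\big),\qquad\xi=\pm1.$$

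On cluster $v$, put $\varphi=\frac{25}{16}\kappa^2\,\mathbf 1\{\varepsilon_v=-1\}$ and $\Phi_\varepsilon=q(1-q)+\varphi$. Elsewhere put $\Phi_\varepsilon=\infty$.

We claim that for each $p$ there are $\alpha\in[0,4]$ and $w$ such that all $2n$ points satisfy

$$(q-p)\big[\alpha(z-w)-(q-p)\big]\ge-\varphi.\tag{11}$$

Averaging (11) with $p=\mathbb EQ$ gives $\operatorname{Var}Q\le\mathbb E\varphi+4|\operatorname{Cov}(Z,Q)|$, which is $4$-regularity. There are two cases.

- Suppose $|p-b_v|\le\kappa$ for some $v$ with $\varepsilon_v=1$. Take $\alpha=4$ and $w=b_v+(p-b_v)/4$. The bracket in (11) vanishes on cluster $v$. On another cluster $u$ it equals $3(b_u-b_v)+(\varepsilon_u-1)\xi\kappa$, which has the same sign as $q-p$.
- Otherwise take $\alpha=2$ and $w=p$. On cluster $u$, write $x=b_u-p$. If $\varepsilon_u=1$, then $|x|>\kappa$, and the left side of (11) is $(x+\xi\kappa)(x-\xi\kappa/2)\ge0$. If $\varepsilon_u=-1$, it is $(x+\xi\kappa)(x-3\xi\kappa/2)\ge-25\kappa^2/16$.

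*The stream.* Let $v_t$ cycle through the clusters. Draw $\varepsilon$ and $\xi_1,\dots,\xi_T$ uniformly and independently. Let $(Z_t,q_t)$ be the corresponding point, draw $Y_t\sim\operatorname{Ber}(q_t)$, and put $W_t=b_{v_t}$. The Bayes risk given $W_t$ is $\mathbb E[q_t(1-q_t)]+\kappa^2$. This exceeds $\mathbb E\Phi_\varepsilon$ by $7\kappa^2/32$.

*Hiding the vote.* Given $Y$, the vector $\varepsilon$ is still uniform and independent of $\xi$. The $\xi_t$ are conditionally independent, with means $\mu_t$ satisfying $|\mu_t|\le4\kappa$. Decompose

$$\langle c,Z-W\rangle=\frac\kappa4\sum_tc_t\varepsilon_{v_t}(\xi_t-\mu_t)+\frac\kappa4\sum_v\varepsilon_v\sum_{t:v_t=v}c_t\mu_t.$$

Each cluster has at most $2T/n=16\kappa T$ rounds. Apply Hoeffding's lemma first to $\xi$ and then to $\varepsilon$, using Cauchy–Schwarz within each cluster. This shows that the sum is subgaussian with variance proxy $\sigma^2\|c\|_2^2$, where

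$$\sigma^2=\frac{\kappa^2}{16}+16\kappa^5T\le\frac{3D}{2048\,\mathcal L}.$$

The inequality uses $n^5\ge T\mathcal L/D$ and $n^2\ge\mathcal L/D$. The latter follows from $\mathcal L\le T^{2/3}$.

Hence $\beta\le e^{-D/(200\sigma^2)}\le(NT)^{-3}$. By Lemma 6.1, the regret averaged over $(\varepsilon,\xi)$ is at least $7\kappa^2/32-2/T^3$. Since $n\le2(T\mathcal L/D)^{1/5}\le2T^{1/3}$, this has the claimed order. Fix $(\varepsilon,\xi)$ attaining at least the average. ∎

A booster that knows $\varepsilon$ has regret $O(\sqrt{D/T})$ on the same instances, by Theorem 5.1. The gap is caused entirely by not knowing which guarantee applies.

### 6.3 One call per round is not enough

**Proposition 6.5.** *There are two proper losses, each with an $O(1)$-regular benchmark, such that the following holds for all large $T$. Suppose a booster makes one call per round, on the current context. Then on some instance with an oracle of cost $O(\log T)$, one of its two regrets is at least $1/100$.*

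The proof is in Appendix A.

## 7 Related work

**Online boosting.** The closest work is Noarov and Roth (2026), from which we take the oracle model, the question of simultaneous guarantees, and the dual view of boosting. The optimality results of Beygelzimer, Kale and Luo (2015) concern classification with a weaker oracle, so they do not give lower bounds in this model.

**Multicalibration and omniprediction.** Zero leak is the covariance form of multicalibration used by Gopalan et al. (2022), applied to one function. Globus-Harris et al. (2023) characterize when multicalibration implies Bayes optimality. Online multicalibration has worst-case error $\widetilde\Omega(T^{-1/3})$ (Collina et al., 2026), so a reduction to it gives neither of our rates.

Okoroafor, Kleinberg and Kim (2025) obtain $\sqrt T$ omniprediction from threshold calibration and multiaccuracy against loss-transformed hypotheses. Our treatment of $d(p)$ follows theirs, but we need only a linear oracle for $\mathcal H$ itself. Condition (8) is a form of the convexity criterion for composite losses of Reid and Williamson (2010).

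**Defensive forecasting.** Algorithm 1 combines known tools: the betting argument of Vovk, Takemura and Shafer (2005), randomization between adjacent forecasts (Foster, 1999; Gupta et al., 2022), and no-regret auditors (Farina and Perdomo, 2026). Our contribution is the proof that interval tests suffice for optimality.

**Hard cores and noise.** Hard-core sets originate with Impagliazzo (1995). The factor $\rho/2$ in Corollary 4.2 is an online counterpart of the optimal density of Holenstein (2005), which Casacuberta et al. (2025) obtain from calibration and weighted multiaccuracy. Uninformative weak learners underlie the noise barriers of Kalai and Servedio (2005) and Diakonikolas et al. (2021). Lemma 6.1 uses that idea quantitatively.

For Euclidean margin halfspaces with Massart noise, Diakonikolas et al. (2024) prove an online excess error of $O(T^{-1/4}/\gamma)$. Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) reach the batch rate $\widetilde O(T^{-1/2}/\gamma)$ with gradient methods. Corollary 6.3 gives that rate for any weak class and proves it optimal in the oracle model. The monotone structure in Lemma 4.3 resembles that of optimal pooling in Rayo and Segal (2010).

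## A Deferred proofs

### A.1 Proof of Corollary 4.2

Let $S$ be a signal for $\nu_f$ with leak at most $s$. By Theorem 4.1, it suffices to bound its risk $v$.

For the first part, use the Brier risk. Conditionally on $S$, the squared error of $(1+\Lambda Z)/2$ is at least $p_S(1-p_S)-\Lambda\operatorname{Cov}(Z,Y\mid S)$. By (2) and Cauchy–Schwarz, $v\le B+\Lambda\sqrt{sv}$. Hence $v\le B+\Lambda\sqrt{sB}+\Lambda^2s$.

For the second part, fix $\gamma'<\gamma$. By the minimax theorem, some $f\in\operatorname{conv}(\mathcal H)$ has edge at least $\gamma'$ under every admissible weighting. Use this $f$ and the $0/1$ risk $v=\mathbb E\min\{p_S,1-p_S\}$, which also bounds the Brier risk.

Let $U=\min\{p_S,1-p_S\}/\Pr(Y\mid S)$, where the denominator is the conditional probability of the realized label. Then $U\in[0,1]$ and $\mathbb EU=2v$. Its conditional mean given $(Z,Y)$ defines a weighting of the rounds. If $2v\ge\rho$, then

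$$2\gamma'v\le\mathbb E[U(2Y-1)Z]=\mathbb E\big[\min\{p_S,1-p_S\}\Delta_S\big]\le\sqrt{2sv}.$$

Thus $v\le s/(2\gamma'^2)$. Let $\gamma'\to\gamma$. ∎

### A.2 The Massart benchmark

For the upper bound, condition on $S$ and let $e=(\min\{p_S,1-p_S\}-\eta)_+$. If $e>0$, every point in the benchmark's domain has $Z(Q-p_S)\ge\gamma e$. So the conditional covariance is at least $\gamma e$.

By (2) and the convexity of $e\mapsto e^2/(\eta+e)$, the mean $\bar e$ satisfies $s\ge\gamma^2\bar e^2/(\eta+\bar e)$. Therefore $\bar e\le\sqrt{\eta s}/\gamma+s/\gamma^2$. Trivially, $\bar e\le\frac12-\eta$ as well.

For the lower bound, let $(Z,Q)$ be uniform on $(\gamma,1-\eta)$ and $(-\gamma,\eta)$. Let $S$ be the sign of $Z$, flipped with probability $\theta\le1/2$. Its risk is $\eta+e$ with $e=(1-2\eta)\theta$. Each conditional covariance is $2\gamma e(1-\theta)$, so the leak is at most $8\gamma^2e^2/(\eta+e)$. Choose

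$$e=\min\Big\{\tfrac12-\eta,\ \max\big\{\sqrt{\eta s/8}\,/\gamma,\ s/(8\gamma^2)\big\}\Big\}.\qquad∎$$

### A.3 Proof of Proposition 6.5

Each context $x_t=t$ has an independent, uniformly random hidden type in $\{1,2,3,4\}$. Put $\zeta=1/100$ and $\mathcal H=\{\pm f_1,\pm f_2\}$, with the following values.

| Type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $q$ | $0$ | $1/3$ | $2/3$ | $1$ |
| $f_1$ | $-1$ | $-1+\zeta$ | $1$ | $1-\zeta$ |
| $f_2$ | $-1+\zeta$ | $-1$ | $1-\zeta$ | $1$ |

For $\theta_1=1/6$ and $\theta_2=5/6$, define

$$\ell_i(p,y)=\theta_i(1-y)\mathbf 1\{p\ge\theta_i\}+(1-\theta_i)y\,\mathbf 1\{p<\theta_i\}.$$

Forecasting on the wrong side of $\theta_i$ costs $|q-\theta_i|$ more than $L_i(q)$. Let $\Phi_i=L_i(q)+\zeta$ on the four points $(f_i,q)$, and $\infty$ elsewhere.

*Regularity.* By symmetry it suffices to treat $i=1$. If the types have masses $\pi_1,\dots,\pi_4$, then $L_1(\mathbb EQ)-\mathbb EL_1(Q)\le\min\{\pi_1,1-\pi_1\}$. This proves (3) when $\pi_1\le\zeta$. Otherwise, expanding the covariance over pairs of types gives

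$$\operatorname{Cov}(Z,Q)\ge\tfrac13\big[\zeta\pi_1\pi_2+\pi_1(\pi_3+\pi_4)-\zeta\pi_3\pi_4\big]\ge\tfrac\zeta3\,\pi_1(1-\pi_1).$$

So $\Phi_1$ is $600$-regular.

*A signal for each vote.* For $g\in\operatorname{conv}(\mathcal H)$, the covariances of $g$ and $Q$ on the pairs $\{1,2\}$ and $\{3,4\}$ are negatives of each other. One of them is therefore weakly opposite in sign to the overall covariance. By the intermediate value theorem, pooling that entire pair with a suitable fraction of the other pair gives covariance zero. Let $S_g$ report this pool, and reveal the type outside it. Then $S_g$ has zero leak.

*The oracle.* Each copy runs adaptive gradient ascent over $\operatorname{conv}(\mathcal H)$. When its current vote is $g$, it reports $W=\mathbb E[g\mid S_g]$, using a hidden random seed attached to the context.

The copy monitors $X=\sum c\,(g(x)-W)$. Once $X$ exceeds $C(\ln T\sum c^2)^{1/2}+C\ln T$, it reports $g(x)$ from then on. Its cost is therefore $O(\log T)$ on all sequences.

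Consider the run in which no copy ever switches. With one call per round on the current context, the coefficient depends only on the past, the booster's coins, $W_t$ and $Y_t$. Zero leak then makes each copy's $X$ a martingale. Apply Hoeffding's lemma and Ville's inequality, with a union bound over at most $T$ copies and $O(\log T)$ dyadic rates. For large $C$, no threshold is crossed with probability at least $1-1/T$, and in that case this run is the true run.

On each round of this run, the forecast has the same distribution on both types of one pair. The corresponding loss exceeds its Bayes risk by at least $\frac14\cdot\frac16$. The two regrets therefore sum to at least $1/24-2\zeta-2/T$, which exceeds $1/50$ for large $T$. Fixing the types and seeds gives the required instance. ∎
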